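# Minimax Bayesian inference for local extrema with curvature-weighted encompassing priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encompassing approach of Li, Liu, Yu and Vannucci represents all local extrema of a noisy function by one parameter, whose posterior weights each extremum by the inverse of its curvature. We ask which weightings can be learned when nothing is assumed about the number, spacing or flatness of the stationary points. For a regression function of Hölder smoothness $\beta>2$ on $[0,1]^d$, we give each extremum the weight $|\det\nabla^2f|^p$. The existing approach has $p=-1$, and counting has $p=0$. We show that the resulting distribution can be estimated uniformly consistently if and only if $p>1/(\beta-2)$, in every dimension. Above this threshold the minimax Wasserstein rate is $n^{-\zeta/(2\beta+d)}$ up to logarithmic factors, where
$$\zeta=\min\{p(\beta-2)-1,\ p(\beta-1)/2,\ \beta-2\}.$$
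The rate is attained by a tilted encompassing posterior, which needs only one unconstrained Gaussian process fit and approaches a mixture of possibly infinitely many Gaussians in total variation. Without the tilt, a single stationary inflection point can take all the posterior mass. The main tool is a deterministic stability theorem for weighted extrema.

**Keywords:** Local extrema, Gaussian process, minimax rate, Kac–Rice formula, Bernstein–von Mises theorem

## 1 Introduction

Peaks and troughs are often what a scientist wants from a noisy curve or surface. They mark component latencies in event-related potentials (Yu et al., 2023) and replication origins along a genome (Song et al., 2006). Signals may also contain shoulders, plateaus and faint ripples, and an analyst can rarely rule these out in advance.

Extrema can be detected by testing a smoothed signal (Song et al., 2006; Cheng and Schwartzman, 2017) or by taut strings (Davies and Kovac, 2001). Rates and uncertainty statements are available for modes that are well separated and not too flat (Dasgupta and Kpotufe, 2014; Genovese et al., 2016; Yoo and Ghosal, 2019). Henneuse (2024) determines the separation needed to recover all modes of a density. Some restriction is unavoidable when the target is the full list of modes, because their number admits only one-sided inference (Donoho, 1988).

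Li et al. (2021), building on Yu et al. (2023), arrive at a different target. They condition a Gaussian process (GP) on $f'(t)=0$ for one unknown $t$ with prior density $\pi$. Their limit for the posterior of $t$ is a Gaussian mixture, with a component at each extremum $t_m$ and weights proportional to $\pi(t_m)/|f_0''(t_m)|$. The list of extrema has thus become a probability measure. A measure can depend continuously on $f_0$ even when the length of the list does not. Inverse curvature weights lose this advantage, since they favor the extrema that a small perturbation can destroy.

In this article we ask which powers of the curvature give a target that can be learned over an entire smoothness class, and whether an encompassing posterior can learn it. We find the exact range of powers and the minimax rate, up to logarithms, in every dimension. A tilt of the constrained prior attains this rate. The truth may have infinitely many extrema and an arbitrary set of degenerate stationary points. To our knowledge, this is the first minimax theory for multiple extrema that needs no condition on their number, separation or individual prominence. It also bears on three directions left open by Li et al. (2021): several covariates, diverging numbers of extrema, and optimal rates.

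The main step is a Hölder estimate for the map from a function to its weighted extrema. It is analogous to the stability of total persistence (Cohen-Steiner et al., 2010), which concerns critical values and does not control locations or Hessians. We count zeros by local polynomial approximation, following Yomdin (1983). Recent quantitative results on critical sets and zero sets include Murdza and Nguyen (2024) and Basu et al. (2025). A count of zeros with Jacobian determinant bounded below also appears in arXiv:2612.32928, and we claim no priority for our basic count, Lemma 2. The sharp stability exponent comes from refining that count with iterated Jacobians. One of our lower bounds uses the moment matching method of Lepski et al. (1999) and Cai and Low (2011).

**Organization.** Section 2 defines the target, the prior and the posterior. Section 3 gives the stability theorem, the large sample behavior of the posterior and the lower bounds. Section 4 discusses limitations. All proofs are in the Supplementary material.

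## 2 Methods

### 2.1 Regression model and weighted extrema

We observe
$$y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are iid on $\mathcal X=[0,1]^d$, with a density bounded away from zero and infinity. The errors are iid $N(0,\sigma^2)$ and independent of $X=(X_1,\dots,X_n)$, and $\sigma$ is known. A subscript $0$ on probabilities and moments refers to this model.

Let $s=j+\theta$, with $j\ge0$ an integer and $0<\theta\le1$. For a function on $\mathbb R^d$, the Hölder norm $\|f\|_s$ is the largest of the supremum norms of its partial derivatives of order at most $j$ and the $\theta$-Hölder constants of those of order $j$. For maps we take the maximum over coordinates.

**Assumption A.** $\|f_0\|_\beta\le L$ for some $\beta>2$.

**Assumption B.** The prior density $\pi$ is Lipschitz, with compact support $S\subset(0,1)^d$.

We call $t$ a *regular extremum* of $f$ if $\nabla f(t)=0$ and $\nabla^2f(t)$ is positive or negative definite. These are the extrema found by the second derivative test, as in Li et al. (2021). They form a countable set $\mathcal E(f)$. For $p\in\mathbb R$ define
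$$\nu_p(f)=\sum_{t\in\mathcal E(f)}\pi(t)\,|\det\nabla^2f(t)|^p\,\delta_t .$$
We write $|\nu_p(f)|$ for the total mass. Our target is $\bar\nu_p(f_0)=\nu_p(f_0)/|\nu_p(f_0)|$, over the class
$$\mathcal F(L,b)=\{f:\ \|f\|_\beta\le L,\ \ b\le|\nu_p(f)|<\infty\}.$$
The constant $b>0$ serves only to control the normalization.

Our loss is the Wasserstein distance $W_1$. For a signed measure $\nu$ on $\mathcal X$, we let $\|\nu\|_{\rm BL}$ be the supremum of $\int\varphi\,d\nu$ over 1-Lipschitz $\varphi$ with $|\varphi|\le1$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$. In uniform statements they depend on $f_0$ only through $\beta$, $L$ and $b$.

### 2.2 Curvature-weighted prior

The unconstrained prior is $\mathrm{GP}(0,\sigma^2(n\lambda)^{-1}K)$.

**Assumption C.** $K$ is the Matérn kernel with spectral density proportional to $(1+|\omega|^2)^{-\alpha}$, for an integer $\alpha>\beta+2+d/2$. Moreover $\lambda=h^{2\alpha}$, where $h=1/\lceil n^{1/(2\beta+d)}\rceil$.

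Let $Q_t$ be this prior conditioned on $\nabla f(t)=0$. For a symmetric matrix $H$, put $w_q(H)=|\det H|^q$ if $H$ is definite, and $w_q(H)=0$ otherwise. For $p\ge-1$ our prior is
$$t\sim\pi,\qquad f\mid t\sim Q_{t,p},\qquad \frac{dQ_{t,p}}{dQ_t}(f)\propto w_{p+1}(\nabla^2f(t)).$$

When $d=1$ and $p=-1$, this is the prior of Li et al. (2021). The exponent reflects the choice involved in conditioning on a null event. The values $p=-1$ and $p=0$ correspond to the vertical and horizontal window conditionings of Kac and Slepian (1959).

### 2.3 Posterior distribution of $t$

Let $\mathrm E_n$ and $\mathrm{Var}_n$ refer to the *unconstrained* GP posterior. Denote its mean by $\hat\mu$, and the covariance matrix of $\nabla f(t)$ under it by $\hat\Sigma(t)$. Let $\phi(\cdot\,;\Sigma)$ be the $N(0,\Sigma)$ density.

**Proposition 1.** *Under Assumptions B and C, the posterior $\Pi_{n,p}$ of $t$ has density proportional to $\pi(t)\ell_p(t)$, where*
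$$\ell_p(t)=\phi(\nabla\hat\mu(t);\hat\Sigma(t))\ \mathrm E_n[w_{p+1}(\nabla^2f(t))\mid\nabla f(t)=0].\tag{1}$$
*For $p>0$, the measure $\hat\nu(dt)=\pi(t)\ell_p(t)\,dt$ equals $\mathrm E_n\nu_p(f)$.*

As in the untilted method, one $n\times n$ matrix inversion serves all $t$. For example, take $d=p=1$, and let $v_{ij}(t)$ be the unconstrained posterior covariance of $f^{(i)}(t)$ and $f^{(j)}(t)$. Then
$$\ell_1=\phi(\hat\mu';v_{11})\left\{\Big(\hat\mu''-\frac{v_{12}}{v_{11}}\hat\mu'\Big)^2+v_{22}-\frac{v_{12}^2}{v_{11}}\right\}.$$

## 3 Theoretical results

### 3.1 Non-asymptotic bounds and the untilted posterior

Put $k=\lceil\beta\rceil-1$. After multiplying by a cutoff, we may assume that $f_0$ is supported in $[-1,2]^d$. Let $f_h$ be its convolution, at bandwidth $h$, with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,\alpha$. Taylor's formula gives $\|f_h\|_\beta\le C$ and
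$$\|\partial^a(f_h-f_0)\|_\infty\le Ch^{\beta-|a|}\ \ (|a|\le k),\qquad \|\partial^af_h\|_\infty\le Ch^{\min(0,\beta-|a|)}\ \ (|a|\le\alpha).\tag{2}$$

Fix a closed cube $U\subset(0,1)^d$ with $S$ in its interior, and write $\bar f=\mathrm E_0(\hat\mu\mid X)$. The next lemma is related to the derivative bounds of Liu and Li (2022), but uses no assumptions on eigenfunctions.

**Lemma 1.** *Under Assumptions A–C and for large $n$, there is an event $A_n$, determined by $X$, with $\mathbb P_0(A_n)\ge1-n^{-10}$. On $A_n$, for all $x\in U$ and $|a|\le k+2$:*

*(i) $\mathrm{Var}_0(\partial^a\hat\mu(x)\mid X)\le\mathrm{Var}_n(\partial^af(x))\le Ch^{2(\beta-|a|)}$.*

*(ii) $\mathrm{Cov}_0(\nabla\hat\mu(x)\mid X)\preceq\hat\Sigma(x)$ and $\hat\Sigma(x)\succeq ch^{2(\beta-1)}I$.*

*(iii) $|\partial^a(\bar f-f_h)(x)|\le Ch^{\beta-|a|}$.*

These bounds already show that inverse curvature weights are fragile.

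**Proposition 2.** *Let $d=1$ and let Assumptions A–C hold. Suppose that $f_0'$ has finitely many zeros in $S$, that $f_0''$ vanishes at exactly one of them, $t_*$, and that $\pi(t_*)>0$. Then $W_1(\Pi_{n,-1},\delta_{t_*})\to0$ in $\mathbb P_0$-probability.*

**Remark 1.** Take $f_0'(t)=(t-1/3)(t-2/3)^2$ on $[0,1]$. This function satisfies Assumptions A1–A3 of Li et al. (2021), which deliberately allow stationary points that are not extrema. Yet the posterior ignores the minimum at $1/3$ and concentrates at the shoulder $2/3$. Their limit theorem is stated for a larger $\lambda$. Proposition 2 concerns the tuning that is rate-optimal for estimating $f_0$ and its derivatives.

### 3.2 Stability of weighted extrema

For $p(\beta-2)>1$ define
$$\zeta=\min\{p(\beta-2)-1,\ p(\beta-1)/2,\ \beta-2\}>0.$$
The next result is deterministic, and $h$ is arbitrary in it.

**Theorem 1.** *Let Assumption B hold, and let $\beta>2$, $p(\beta-2)>1$ and $0<h\le1/2$. Suppose that $\|f\|_\beta\le R$, $\|\tilde f\|_\beta\le R$, and $\|\partial^a(f-\tilde f)\|_\infty\le Rh^{\beta-|a|}$ for $|a|=1,2$. Then $|\nu_p(f)|\le CR^{dp}$ and*
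$$\|\nu_p(f)-\nu_p(\tilde f)\|_{\rm BL}\le CR^{dp}\,h^{\zeta}\log^{d+1}(1/h),$$
*where $C$ depends only on $d,\beta,p$ and $\pi$.*

**Remark 2.** The three terms in $\zeta$ correspond to three effects of a perturbation of height $h^\beta$.

1. It can create about $1/h$ extrema along a line, each with Hessian determinant of order $h^{\beta-2}$.
2. For $\beta\ge3$, it can split a shoulder into two stationary points with determinants of order $h^{(\beta-1)/2}$.
3. It can change the curvature of a regular extremum by $h^{\beta-2}$.

Each effect dominates for some parameters. For $p=1$, we have $\zeta=\beta-3$ when $3<\beta\le5$, and $\zeta=(\beta-1)/2$ when $\beta\ge5$. For $p\ge2$ and $\beta\ge3$, we have $\zeta=\beta-2$.

### 3.3 Uniform convergence and multi-modal limiting distribution

**Theorem 2.** *Under Assumptions B and C, if $\beta>2$ and $p(\beta-2)>1$, then for large $n$*
$$\sup_{f_0\in\mathcal F(L,b)}\mathrm E_0W_1(\Pi_{n,p},\bar\nu_p(f_0))\le Cn^{-\zeta/(2\beta+d)}(\log n)^{d+1+dp/2}.$$

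For fixed $f_0$ we can also describe the posterior locally. Let $t_1,t_2,\dots$ be the atoms of $\bar\nu_p(f_0)$, finite or infinite in number, and let $\pi_m$ be their masses. Put
$$H_m=\nabla^2f_0(t_m),\qquad \hat t_m=t_m-H_m^{-1}\nabla\hat\mu(t_m),\qquad\Gamma_m=H_m^{-1}\hat\Sigma(t_m)H_m^{-1}.$$

**Theorem 3.** *Under the conditions of Theorem 2, the following hold for every $f_0\in\mathcal F(L,b)$.*

*(i) In $\mathbb P_0$-probability,*
$$\Big\|\Pi_{n,p}-\sum_m\pi_mN(\hat t_m,\Gamma_m)\Big\|_{\rm TV}\to0.$$

*(ii) If $\|f_0\|_{\beta'}<\infty$ for some $\beta'>\beta$, then for every $m$ and $x>0$,*
$$\liminf_n\mathbb P_0\{(t_m-\hat t_m)^T\Gamma_m^{-1}(t_m-\hat t_m)\le x\}\ge\mathbb P(\chi^2_d\le x).$$

**Remark 3.** Each component has spread $n^{-(\beta-1)/(2\beta+d)}$, the usual rate for a single regular mode. The slower rate in Theorem 2 is the cost of learning the weights. Part (ii) says that, under undersmoothing, the central ellipsoids of each component have at least nominal coverage in the limit. Shoulders, plateaus and ridges of stationary points receive no limiting mass.

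### 3.4 Sharp threshold and minimax optimality

The lower bounds hold even for functions with no degenerate stationary points. Let $\mathcal F^*(L,b)$ consist of the members of $\mathcal F(L,b)$ that have finitely many stationary points in $\mathcal X$, all with nonsingular Hessian. Define
$$\mathcal R_n=\inf_{\tilde\nu}\sup_{f_0\in\mathcal F^*(L,b)}\mathrm E_0W_1(\tilde\nu,\bar\nu_p(f_0)),$$
where the infimum is over all data-dependent probability measures.

**Theorem 4.** *Let Assumption B hold, let $\beta>2$, $L>0$ and $p\in\mathbb R$, and let $b>0$ be sufficiently small.*

*(i) If $p(\beta-2)\le1$, then $\mathcal R_n\ge c$ for every $n$.*

*(ii) If $p(\beta-2)>1$, then $\mathcal R_n\ge cn^{-\zeta/(2\beta+d)}(\log n)^{-C}$ for large $n$.*

**Remark 4.** By Theorems 2 and 4, uniformly consistent estimation is possible exactly when $p>1/(\beta-2)$. In that whole range the tilted posterior is minimax up to logarithms. Both classical conditionings, $p=-1$ and $p=0$, lie outside it for every $\beta$.

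## 4 Discussion

The weights of an encompassing posterior can be chosen through the prior, and this choice decides whether its limit can be learned uniformly. For $p\ge2$ and $\beta\ge3$, learning all weighted extrema is no harder, up to logarithms, than learning the curvature at one of them. Theorem 1 does not involve the prior. It therefore also applies to other posteriors and to plug-in estimators that satisfy the corresponding derivative bounds.

Our results have several limitations. The tuning uses $\beta$ and $\sigma$, and we have not analyzed empirical Bayes choices or finite-sample performance. The upper and lower bounds differ by logarithmic factors. The prior $\pi$ is supported away from the boundary. Finally, an extremum with singular Hessian has weight zero, so the method is not designed to find it.

---

# Supplementary material

## A Proofs

### A.1 Proof of Proposition 1

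Let $\mathcal L(f)$ be the likelihood and $\mathrm E$ the unconstrained prior expectation. Write $w=w_{p+1}(\nabla^2f(t))$, and let $q$ and $q_n$ be the unconstrained prior and posterior densities of $\nabla f(t)$. Both are nonsingular Gaussian densities, because the spectral density is positive and the posterior is equivalent to the prior. Bayes' formula gives
$$q_n(z)\,\mathrm E_n[w\mid\nabla f(t)=z]=q(z)\,\mathrm E[\mathcal Lw\mid\nabla f(t)=z]/\mathrm E\mathcal L .$$
Both sides are continuous in $z$, so the identity holds at $z=0$. By stationarity, neither $q(0)$ nor the normalizing constant of $Q_{t,p}$ depends on $t$. This proves (1).

We next use the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4 and Proposition 6.5; see also Armentano et al., 2023). Let $Z:\mathbb R^d\to\mathbb R^d$ be a Gaussian field with $C^2$ paths and nonsingular covariance at each point. For continuous $g\ge0$, the formula states that
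$$\mathrm E\sum_{t:Z(t)=0}g(t,DZ(t))=\int\mathrm E\big[g(t,DZ(t))\,|\det DZ(t)|\ \big|\ Z(t)=0\big]\,p_{Z(t)}(0)\,dt,$$
where unbounded $g$ is handled by monotone convergence. Apply it to $Z=\nabla f$ under the unconstrained posterior, whose paths are $C^2$ because $\alpha-d/2>3$. Take $g(t,H)=\varphi(t)\pi(t)w_p(H)$, with $\varphi\ge0$ continuous. This is continuous for $p>0$, and we obtain $\hat\nu=\mathrm E_n\nu_p(f)$. ∎

### A.2 Proof of Lemma 1

The reproducing kernel Hilbert space of $K$ is $\mathbb H=H^\alpha(\mathbb R^d)$, with inner product $\langle u,v\rangle_{\mathbb H}=\sum_{|a|\le\alpha}c_a\int\partial^au\,\partial^av$ and all $c_a>0$. Put
$$\langle u,v\rangle_n=n^{-1}\sum_iu(X_i)v(X_i),\qquad B(u,v)=\langle u,v\rangle_n+\lambda\langle u,v\rangle_{\mathbb H}.$$
The posterior mean satisfies $B(\hat\mu,v)=n^{-1}\sum_iy_iv(X_i)$ for all $v\in\mathbb H$.

Let $T$ be a linear combination of derivatives of order at most $k+2$ at a point, and write $Tv=B(z,v)$. Gaussian conjugacy and the identity $T\hat\mu=n^{-1}\sum_iy_iz(X_i)$ give
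$$\mathrm{Var}_0(T\hat\mu\mid X)=\frac{\sigma^2}{n}\langle z,z\rangle_n\le\frac{\sigma^2}{n}B(z,z)=\mathrm{Var}_n(Tf)=\frac{\sigma^2}{n}\sup_v\frac{(Tv)^2}{B(v,v)}.\tag{3}$$

**Step 1: a sampling inequality.** Divide the unit cube into $N^d$ equal cells, and choose a point $z_j$ in each. For norms on that cube,
$$\|v\|_{H^\alpha}^2\le C(\|v\|_{L^2}^2+\|D^\alpha v\|_{L^2}^2),\qquad\|v\|_{L^2}^2\le2N^{-d}\sum_jv(z_j)^2+CN^{-2}\|v\|_{H^\alpha}^2 .$$
The second bound uses $\|\nabla v\|_\infty\le C\|v\|_{H^\alpha}$. Fix $N$ large enough to absorb its last term.

Now divide $\mathcal X$ into cubes $Q$ of side $h$, and each $Q$ into $N^d$ cells. Let $A_n$ be the event that every cell contains between half and twice its expected number of design points. Since $nh^d$ grows polynomially, Chernoff's bound gives the stated probability.

Let $B_Q$ be the part of $B$ contributed by $Q$. In each cell choose the design point that minimizes $v^2$. On $A_n$, rescaling and Sobolev embedding give
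$$\sum_{|a|\le\alpha}h^{2|a|}\|\partial^av\|_{L^2(Q)}^2\le CB_Q(v,v),\qquad\sup_Q|\partial^av|^2\le Ch^{-2|a|-d}B_Q(v,v)\quad(|a|\le k+2).\tag{4}$$

**Step 2: variances.** Since $nh^{2\beta+d}\asymp1$, equations (3) and (4) prove (i) and the first half of (ii). For a unit vector $e$, take
$$v(x')=\psi((x'-x)/h)\,e^T(x'-x)/h,$$
where $\psi$ is a fixed smooth bump with $\psi(0)=1$. Then $e^T\nabla v(x)=1/h$, and $B(v,v)\le Ch^d$ on $A_n$. Thus (3) gives the second half of (ii).

**Step 3: bias.** We use a weighted energy estimate of the kind familiar from finite elements (Nitsche, 1977). The function $v=\bar f-f_h$ satisfies
$$B(v,z)=\langle f_0-f_h,z\rangle_n-\lambda\langle f_h,z\rangle_{\mathbb H}\qquad(z\in\mathbb H).\tag{5}$$
Fix $x_0\in U$. Take a smooth $0\le\chi\le1$ that is supported in $(0,1)^d$ and equals one near $U$. For $0<\eta<1$ set
$$\omega(x)=h^d+\chi(x)\,(1+\eta^2|x-x_0|^2/h^2)^{-d}.$$

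If $h\le\eta^2$, then $|\partial^a\omega|\le C(\eta/h)^{|a|}\omega\mathbf 1_{\mathcal X}$ for $1\le|a|\le\alpha$, with $C$ independent of $\eta$. This is immediate near $U$. Elsewhere the derivatives are at most $C(h/\eta)^{2d}\le Ch^d$. In particular, $\omega$ varies by a bounded factor on each $Q$.

Define
$$\mathcal D=\langle v,\omega v\rangle_n+\lambda\sum_ac_a\int\omega(\partial^av)^2,\qquad r_a=\partial^a(\omega v)-\omega\,\partial^av .$$
Leibniz's rule and (4) give $\lambda\int r_a^2/\omega\le C\eta^2\mathcal D$. By the Cauchy–Schwarz inequality, $B(v,\omega v)\ge(1-C\eta)\mathcal D$. Fix $\eta$ so that this is at least $\mathcal D/2$.

By (2), both $|f_0-f_h|$ and $\lambda^{1/2}|\partial^af_h|$ are at most $Ch^\beta$. Both $n^{-1}\sum_i\omega(X_i)$ and the integral of $\omega$ over the support of $f_h$ are at most $Ch^d$. Hence the right side of (5), with $z=\omega v$, is at most $Ch^{\beta+d/2}\mathcal D^{1/2}$. It follows that $\mathcal D\le Ch^{2\beta+d}$. On the cube containing $x_0$ we have $\omega\ge c$, so (4) gives (iii). ∎

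### A.3 Proof of Proposition 2

Put $s_n=h^{\beta-1}$ and work on $A_n$. We have $\ell_{-1}=\phi(\hat\mu';\hat\Sigma)$, with $\hat\Sigma\asymp s_n^2$. Given $X$, the variable $\hat\mu'(t)$ is normal with mean $f_0'(t)+O(s_n)$ and variance $O(s_n^2)$. Therefore
$$\mathrm E_0[\ell_{-1}(t)\mid X]\le Cs_n^{-1}\exp\{-cf_0'(t)^2/s_n^2\}.$$
All zeros of $f_0'$ in $S$ other than $t_*$ are simple. So the integral of $\pi\ell_{-1}$ outside any fixed neighborhood of $t_*$ is $O_P(1)$.

Since $f_0'(t)=o(|t-t_*|)$, there are intervals $I_n$ shrinking to $t_*$ on which $|f_0'|\le s_n$, with $|I_n|/s_n\to\infty$. By Jensen's inequality,
$$\int_{I_n}\pi\ell_{-1}\ge c\,\frac{|I_n|}{s_n}\exp\Big\{-\frac{C}{|I_n|}\int_{I_n}\frac{\hat\mu'(t)^2}{s_n^2}\,dt\Big\}.$$
The exponent has bounded conditional expectation, so the right side tends to infinity in probability. ∎

### A.4 Proof of Theorem 1

We first prove two counting lemmas. Throughout, $\Omega$ is a fixed cube. A zero of a map $G$ is *regular* if $\det DG\ne0$ there.

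#### A.4.1 Zeros with a large Jacobian determinant

**Lemma 2.** *Let $s>1$, and let $G:\mathbb R^d\to\mathbb R^d$ satisfy $\|G\|_s\le L$. For $\delta>0$, the number of zeros of $G$ in $\Omega$ with $|\det DG|\ge\delta$ is at most $C\delta^{-1/(s-1)}\log^d(e+1/\delta)$, where $C$ depends only on $d,s,L$ and $\Omega$.*

*Proof.* **Step 1: polynomial maps.** We use two facts about semialgebraic sets.

- A semialgebraic set with finite fibers under a coordinate projection is a finite union of graphs of continuous semialgebraic maps. This follows from cylindrical decomposition (Bochnak et al., 1998, Section 2.3).
- A semialgebraic family of subsets of $\mathbb R^d$ splits into finitely many semialgebraic families with the following property. Any two points $u,u'$ of a member are joined within that member by an arc of length at most $M|u-u'|$, where $M$ depends only on $d$ (Kurdyka and Parusiński, 2006).

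Fix $C_1>0$. Let $\Phi:\mathbb R^d\to\mathbb R^d$ be a polynomial map of bounded degree, and let $O$ be the open set where $D\Phi$ is invertible with $\|D\Phi^{-1}\|<C_1$. The fibers $O\cap\Phi^{-1}(u)$ are discrete and semialgebraic, hence finite.

Apply the two facts with the coefficients of $\Phi$ as parameters. They cover $O$ by a bounded number of images of continuous right inverses of $\Phi$, whose domains have the arc property. Each right inverse agrees locally with a local inverse of $\Phi$, so it multiplies the length of an arc by at most $C_1$. Thus $O$ is a union of a bounded number of pieces, on each of which
$$|t-t'|\le MC_1|\Phi(t)-\Phi(t')|.\tag{6}$$

**Step 2: one cube.** After dividing $G$ by a constant, we may assume $\|DG\|\le1$. At the zeros being counted, the singular values of $DG$ lie in $[\delta,1]$. Round them down to powers of two, $\gamma_1\ge\dots\ge\gamma_d$. There are at most $C\log^d(e+1/\delta)$ possible outcomes, and each has $\prod_j\gamma_j\ge2^{-d}\delta$. Fix one outcome, let $Z$ be the corresponding set of zeros, and put $l_j=\eta\gamma_j^{1/(s-1)}$ for a small constant $\eta$.

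Let $Q$ be a cube of side $l_j$, and let $P$ be the Taylor polynomial of $G$ of degree $\lceil s\rceil-1$ at its center. On $Q$ we have $\|D(G-P)\|\le C\eta^{s-1}\gamma_j$. So at $t\in Z\cap Q$, the singular values $\sigma_1\ge\dots\ge\sigma_d$ of $DP(t)$ satisfy $\sigma_j\ge\gamma_j/2$.

Choose a $j\times j$ submatrix $A=DP(t)_{I,J}$ with largest absolute determinant. The Cauchy–Binet formula gives $|\det A|\ge c\,\sigma_1\cdots\sigma_j$, and every minor of order $j-1$ is at most $\sigma_1\cdots\sigma_{j-1}$ in absolute value. Hence $\|A^{-1}\|\le C/\gamma_j$. By Cramer's rule and maximality, the entries of $A^{-1}DP(t)_{I,J^c}$ are at most one in absolute value. Therefore the polynomial map
$$\Phi(x)=(P_I(x)/\gamma_j,\ x_{J^c})$$
has $\|D\Phi(t)^{-1}\|<C_1$, for a constant $C_1$ depending only on $d$.

Split $Z\cap Q$ according to $(I,J)$ and the pieces from Step 1. For $t,t'$ in the same class, $G(t)=G(t')=0$ gives $|P(t)-P(t')|\le C\eta^{s-1}\gamma_j|t-t'|$. If $\eta$ is small, (6) then yields
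$$|t-t'|\le C|t_{J^c}-t'_{J^c}|.$$
For $j<d$, it follows that $Z\cap Q$ is covered by $C(l_j/l_{j+1})^{d-j}$ cubes of side $l_{j+1}$. For $j=d$, it has at most $C$ points.

**Step 3: iteration.** Cover $\Omega$ by $Cl_1^{-d}$ cubes of side $l_1$, and apply Step 2 for $j=1,\dots,d$. This gives
$$\#Z\le Cl_1^{-d}\prod_{j<d}(l_j/l_{j+1})^{d-j}=C\prod_{j\le d}l_j^{-1}\le C\delta^{-1/(s-1)}.\qquad∎$$

#### A.4.2 Zeros with a given local scale

Write $r=\beta-1=m+\theta$, with $m\ge1$ an integer and $0<\theta\le1$. Suppose $\|G\|_r\le1$, and put $G_-=(G_1,\dots,G_{d-1})$. Let $V$ be the vector field of cofactors, so that $V\cdot\nabla u=\det D(G_-,u)$ for every $C^1$ function $u$. When $d=1$, we take $V=1$ and $\{G_-=0\}=\mathbb R$. Define the iterated Jacobians
$$J_0=G_d,\qquad J_j=V\cdot\nabla J_{j-1}=\det D(G_-,J_{j-1})\quad(1\le j\le m).$$
Then $J_1=\det DG$ and $\|J_j\|_{r-j}\le C$.

The field $V$ is bounded and continuous. Integral curves therefore exist for all time, have bounded speed, and keep $G_-$ constant. The set $\{G_-=0,V\ne0\}$ is a $C^1$ curve tangent to $V$. On each component of $\{G_-=0,J_j\ne0\}$, the function $J_{j-1}$ is strictly monotone. Such a component is thus an open arc, traced once by an integral curve.

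At a regular zero $t$ of $G$, define the local scale
$$\rho(t)=\max_{1\le j\le m}|J_j(t)|^{1/(r-j)}\in(0,C].$$
Let $\gamma_t$ be an integral curve with $\gamma_t(0)=t$, and put $g=G_d\circ\gamma_t$. Then $g(0)=0$, $g^{(j)}=J_j\circ\gamma_t$, and $g^{(m)}$ is $\theta$-Hölder with a bounded constant. For $\rho\ge\rho(t)$, $|\tau|\le\rho$ and $0\le j\le m$, Taylor's formula gives
$$|g^{(j)}(\tau)|\le C\rho^{r-j},\qquad|g^{(j)}(\tau)-g^{(j)}(0)|\le C\rho^{r-j}(|\tau|/\rho)^\theta.\tag{7}$$

**Lemma 3.** *The number of regular zeros $t\in\Omega$ with $\rho/2<\rho(t)\le\rho$ is at most $C\rho^{-1}\log^d(e+1/\rho)$.*

*Proof.* Take $N$ such zeros at which the maximum defining $\rho(t)$ is attained at the same index $j$. By Rolle's theorem, each component of $\{G_-=0,J_j\neq0\}$ contains at most $j$ zeros of $G_d$. We can therefore keep at least $N/m$ zeros that lie in distinct components.

By (7), for a small constant $\eta$, we have
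$$|J_j|\ge c\rho^{r-j},\qquad|J_{j-1}|\le C\rho^{r-j+1}$$
on each arc $\gamma_t([0,\eta\rho])$. Each arc stays in its component, so the arcs are disjoint. The image of each arc under $J_{j-1}$ is an interval of length at least $c\rho^{r-j+1}$, inside a common interval of length $C\rho^{r-j+1}$. Hence some value $z$ is attained on at least $cN$ arcs.

This gives at least $cN$ distinct zeros of the map $(G_-,J_{j-1}-z)$ in a fixed enlargement of $\Omega$. The map has bounded Hölder norm of order $r-j+1>1$, and its Jacobian determinant is $J_j$. Lemma 2, with $s=r-j+1$ and $\delta=c\rho^{r-j}$, bounds $N$ as claimed. ∎

#### A.4.3 Matching the zeros

Since $\nu_p(Rf)=R^{dp}\nu_p(f)$, we may take $R=1$. At a regular zero, $|J_1(t)|\le\rho(t)^{r-1}$. As $p(r-1)>1$, summing Lemma 3 over dyadic $\rho$ shows that $\sum|J_1(t)|^p\le C$ over the zeros in $\Omega$. This proves the mass bound, and shows that all sums below converge absolutely.

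**Step 1: reduction to one coordinate.** Let $G^{(i)}$ take its first $i$ coordinates from $\nabla\tilde f$ and the others from $\nabla f$. Then $\|G^{(i)}\|_r\le1$ and
$$\|\det DG^{(i)}-\det\nabla^2f\|_\infty\le Ch^{r-1}.\tag{8}$$
Let $\iota(t)$ be the indicator that $\nabla^2f(t)$ is definite. Fix a 1-Lipschitz $\varphi$ with $|\varphi|\le1$, extend $\varphi\pi$ by zero, and put
$$T(G)=\sum_{t\text{ regular zero of }G}\varphi(t)\pi(t)\iota(t)\,|\det DG(t)|^p .$$
Then $T(\nabla f)=\int\varphi\,d\nu_p(f)$.

We compare two consecutive maps $G$ and $\tilde G$ of the sequence $G^{(i)}$. After reordering their coordinates, they differ only in the last one, so they share $G_-$ and $V$. With tildes marking the objects attached to $\tilde G$, we have $|J_0-\tilde J_0|\le h^r$ and $|J_1-\tilde J_1|\le Ch^{r-1}$.

Call a zero of $G$ and a zero of $\tilde G$ *partners* if they lie in the same component of $\{G_-=0,J_1\tilde J_1>0\}$. Both $J_0$ and $\tilde J_0$ are strictly monotone on such a component. Hence each zero has at most one partner.

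**Step 2: stable zeros have close partners.** For a regular zero $t$ of $G$, write $\delta=|J_1(t)|$ and $\rho=\rho(t)$. Set $\kappa=\rho^{r-2}$ if $r>2$, and $\kappa=0$ otherwise. Define
$$e(t)=\delta^p\big\{\min(1,h^{r-1}/\delta)+\min(1,\kappa h^r/\delta^2)\big\}.$$
Call $t$ *stable* if $\delta\ge A\max\{h^{r-1},(\kappa h^r)^{1/2}\}$, where $A\ge2$ is a large constant. Make the same definitions for $\tilde G$. An unstable zero has $\delta^p\le A^2e(t)$.

Let $t$ be stable, and put $\tau_0=2h^r/\delta$. Since $Ah^{r-1}\le\delta\le\rho^{r-1}$, we have $\tau_0\le h\le\rho$. Let $|\tau|\le\tau_0$. If $r>2$, then (7) gives $|g'(\tau)-g'(0)|\le C\kappa\tau_0$. If $r\le2$, Hölder continuity gives the bound $C\tau_0^{r-1}\le Ch^{r-1}$. So on the arc $\gamma_t([-\tau_0,\tau_0])$,
$$|J_1-J_1(t)|+|\tilde J_1-J_1(t)|\le C(h^{r-1}+\kappa h^r/\delta)\le\delta/2,\tag{9}$$
provided $A$ is large.

Along this arc, $\tilde J_0$ starts within $h^r$ of zero and has derivative at least $\delta/2$ in absolute value. It therefore vanishes at a point $\tilde t$ of the arc. This point is the partner of $t$, and $|t-\tilde t|\le Ch^r/\delta$.

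For large $A$, (8) and (9) show that $\nabla^2f$ is nonsingular along the arc. Hence $\iota(t)=\iota(\tilde t)$. By (9) and the Lipschitz property of $\varphi\pi$, the terms of $t$ in $T(G)$ and of $\tilde t$ in $T(\tilde G)$ differ by at most
$$C\delta^{p-1}(h^r+h^{r-1}+\kappa h^r/\delta)\le Ce(t).$$

The same argument applies to stable zeros of $\tilde G$. Pair every stable zero with its partner. All remaining zeros are unstable, so
$$|T(G)-T(\tilde G)|\le C\sum_te(t),$$
where $t$ runs over the regular zeros of both maps in a fixed cube $\Omega\supset\mathcal X$.

**Step 3: summation.** Let $p_1=\min(p,1)$ and $p_2=\min(p/2,1)$. Using $\min(1,x)\le x^{p_i}$, and then $\delta\le\rho^{r-1}$ and $\kappa\le\rho^{r-2}$, we get
$$e(t)\le\delta^{p-p_1}h^{(r-1)p_1}+\delta^{p-2p_2}(\kappa h^r)^{p_2}\le\rho^{p(r-1)}\big\{(h/\rho)^{(r-1)p_1}+(h/\rho)^{rp_2}\big\}.$$
By the definition of $\zeta$, both $(r-1)p_1$ and $rp_2$ are at least $\zeta$, and $p(r-1)\ge1+\zeta$. Since $\rho\le C$, this gives $e(t)\le C\rho h^\zeta$ when $\rho\ge h$. When $\rho<h$, we use $e(t)\le2\delta^p\le2\rho^{1+\zeta}$. Lemma 3 now yields
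$$\sum_te(t)\le C\sum_{\rho\le C\text{ dyadic}}\min(\rho,h)^\zeta\log^d(e+1/\rho)\le Ch^\zeta\log^{d+1}(1/h).\tag{10}$$
Adding the $d$ comparisons bounds $|T(\nabla f)-T(\nabla\tilde f)|$ by the right side of (10).

Finally, $T(\nabla\tilde f)$ and $\int\varphi\,d\nu_p(\tilde f)$ differ only at zeros where exactly one of $\nabla^2f$ and $\nabla^2\tilde f$ is definite. At such a point the segment between the two Hessians contains a singular matrix, so $\delta=|\det\nabla^2\tilde f|\le Ch^{r-1}$. Then $\delta^p\le Ce(t)$, and (10) covers these terms too. ∎

### A.5 Proof of Theorem 2

Work on $A_n$ conditionally on $X$, and draw $f$ from the unconstrained posterior. Put
$$R_n=1+\max_{|a|\le k+1}h^{|a|-\beta}\sup_U|\partial^a(f-f_h)|.$$
Under the joint law of the errors and $f$, the field $f-\bar f$ is the sum of the independent centered Gaussian fields $f-\hat\mu$ and $\hat\mu-\bar f$. By Lemma 1(i), each field $h^{|a|-\beta}\partial^a(f-\bar f)$ with $|a|\le k+1$ has bounded variance, and its increments have standard deviation at most $C|x-x'|/h$. Dudley's bound, Gaussian concentration and Lemma 1(iii) give
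$$\mathrm E_0[\mathrm E_nR_n^q\mid X]\le C_q(\log n)^{q/2}\qquad(q>0).\tag{11}$$

Let $\chi$ be a smooth cutoff that is supported in $U$ and equals one near $S$. Put $\tilde f=f_h+\chi(f-f_h)$, so that $\nu_p(\tilde f)=\nu_p(f)$. The derivatives of $\chi(f-f_h)$ of order $j\le k+1$ are at most $CR_nh^{\beta-j}$. Interpolating between orders $k$ and $k+1$ gives $\|\tilde f\|_\beta\le CR_n$. In view of (2), Theorem 1 applies to $f_0$ and $\tilde f$ with $R=CR_n$. By Proposition 1, Jensen's inequality and (11),
$$\mathrm E_0\big[\|\hat\nu-\nu_p(f_0)\|_{\rm BL}\mid X\big]\le Ch^\zeta(\log n)^{d+1+dp/2}.\tag{12}$$

Let $\varphi$ be 1-Lipschitz on $\mathcal X$, centered so that $\int\varphi\,d\Pi_{n,p}=0$. Then $|\varphi|\le\sqrt d$ and $\int\varphi\,d\hat\nu=0$. Hence
$$\Big|\int\varphi\,d\bar\nu_p(f_0)\Big|\le b^{-1}\sqrt d\,\|\hat\nu-\nu_p(f_0)\|_{\rm BL}.$$
Kantorovich duality and (12) give the bound on $A_n$. The complement contributes at most $\sqrt d\,n^{-10}$. ∎

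### A.6 Proof of Theorem 3

#### A.6.1 Proof of (i)

Put $s_n=h^{\beta-1}$. Fix $m$ and $T>0$, and let $B_m=\{t:|\Gamma_m^{-1/2}(t-\hat t_m)|\le T\}$. Lemma 1 and (2) give $\nabla\hat\mu(t_m)=O_P(s_n)$, so $B_m$ lies within distance $O_P(s_n)$ of $t_m$. By (2) and (11), $\nabla^2\hat\mu\to\nabla^2f_0$ uniformly on $U$ in probability. Therefore, uniformly on $B_m$,
$$\nabla\hat\mu(t)=H_m(t-\hat t_m)+o_P(s_n).$$
Lemma 1(i) and the Cauchy–Schwarz inequality also give
$$\|\hat\Sigma(t)-\hat\Sigma(t_m)\|\le Cs_nh^{\beta-2}|t-t_m|=o_P(s_n^2),$$
while $\hat\Sigma(t_m)\succeq cs_n^2I$.

Under the unconstrained posterior, condition on $\nabla f(t)=0$. The Hessian $\nabla^2f(t)$ is then Gaussian, with variances $O(h^{2\beta-4})$ and mean
$$\nabla^2\hat\mu(t)+O(h^{\beta-2})\,|\hat\Sigma(t)^{-1/2}\nabla\hat\mu(t)|=H_m+o_P(1).$$
The function $w_{p+1}$ is continuous and has polynomial growth. Substituting in (1), we obtain
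$$\pi(t)\ell_p(t)=(1+o_P(1))\,\pi(t_m)|\det H_m|^p\,\phi(t-\hat t_m;\Gamma_m)$$
uniformly on $B_m$. By (12), the normalizing constant $\int\pi\ell_p$ tends to $|\nu_p(f_0)|$ in probability.

Any fixed finite collection $B_1,\dots,B_M$ is disjoint with probability tending to one. So the minimum of the posterior density and the mixture density has integral at least
$$\mathbb P(\chi^2_d\le T^2)\sum_{m\le M}\pi_m-o_P(1).$$
The first term can be made arbitrarily close to one by the choice of $T$ and $M$. This proves (i).

#### A.6.2 Proof of (ii)

We may assume $\beta'\le\beta+1$. Then (2) and Step 3 of Section A.2 hold with $\beta'$ in place of $\beta$, since neither uses the relation $nh^{2\beta+d}\asymp1$. Hence $|\nabla\bar f(t_m)|=O(h^{\beta'-1})=o(s_n)$ on $A_n$.

By Lemma 1(ii), the vector $\hat\Sigma(t_m)^{-1/2}\nabla\hat\mu(t_m)$ is, given $X$, Gaussian with mean $o(1)$ and covariance at most $I$. Its squared norm equals $(t_m-\hat t_m)^T\Gamma_m^{-1}(t_m-\hat t_m)$, and the claim follows. ∎

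### A.7 Proof of Theorem 4

#### A.7.1 A family of regression functions

Keep $r=\beta-1$. Translating and dilating the covariate changes only constants, so we may assume that $\pi\ge c$ on $[-5,5]^d\subset\mathcal X$. Write $x=(x_1,x')$, and let $e_1$ be the first coordinate vector. Fix the following smooth functions.

- The function $u$ is 1-periodic, equals $z^2$ for $|z|\le1/4$, and is positive off the integers.
- The cutoff $\chi$ takes values in $[0,1]$, equals one exactly on $[-1/2,1/2]$, and vanishes outside $[-1,1]$.
- The bump $\psi(x)=\psi_1(x_1)\psi_2(x')$ is supported in $(-1/4,1/4)^d$, with $\psi_1(z)=z$ for $|z|\le1/8$ and $\psi_2=1$ near zero.

For $\rho=1/N$ with $N$ odd, define $F_\rho$ by $F_\rho(0)=0$ and
$$F_\rho'(z)=\chi(z)\rho^ru(z/\rho)+(1-\chi(z))(3-z).$$
This derivative has a simple zero at $3$, double zeros at the $N$ points $j\rho$ with $|j|<N/2$, and no other zeros.

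We consider two cases: either $h=\rho$, or $h\le\rho=1$ and $r\ge2$. In both, $\rho^{r-2}\ge h^{r-2}$. For a small constant $\eta$ and amplitudes $0<|\xi_j|\le\eta$, put
$$f_\xi(x)=F_\rho(x_1)-\tfrac12|x'|^2-h^\beta\sum_{|j|<N/2}\xi_j\,\psi\Big(\frac{x-j\rho e_1}{h}\Big).$$
After a fixed cutoff outside $\mathcal X$, these functions have uniformly bounded $\|\cdot\|_\beta$. Multiplying them by a common small constant makes the bound $L$ and does not change $\bar\nu_p$. We suppress this constant.

The bumps affect $\nabla_{x'}f_\xi$ only where $|x'|\ge ch$, and there by at most $C\eta h^r$. So for small $\eta$, all stationary points have $x'=0$. On that axis, at $x_1=j\rho+z$ with $|z|\le h/4$,
$$\partial_1f_\xi=\rho^{r-2}z^2-\xi_jh^r\psi_1'(z/h).$$
For small $\eta$ this is positive when $|z|\ge h/8$. When $|z|\le h/8$ it equals $\rho^{r-2}z^2-\xi_jh^r$.

Thus the $j$th bump produces no stationary point if $\xi_j<0$. If $\xi_j>0$ it produces two, each with $|\det\nabla^2f_\xi|=2(\xi_jh^r\rho^{r-2})^{1/2}$. One is a maximum. The other is a minimum if $d=1$ and a saddle otherwise. The total weight of these extrema is
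$$\Lambda(\xi)=c_{d,p}\,(h^r\rho^{r-2})^{p/2}\sum_{j:\xi_j>0}\xi_j^{p/2}\{\pi(j\rho e_1)+O(h)\}.\tag{13}$$

The only other stationary point is the maximum at $3e_1$, whose weight is a fixed $\Lambda_0>0$. Hence $f_\xi\in\mathcal F^*(L,b)$ for small $b$.

Take a 1-Lipschitz function that equals one for $x_1\le1$ and zero for $x_1\ge2$. Its integral under $\bar\nu_p(f_\xi)$ is $\Lambda/(\Lambda+\Lambda_0)$. It therefore suffices to bound from below the risk for estimating this ratio.

The Kullback–Leibler divergence between the laws of the data under two amplitude vectors is at most $CnNh^{2\beta+d}$. By the two-point method (Tsybakov, 2009, Theorem 2.2), two laws with bounded divergence force a risk of the order of the difference between their targets.

#### A.7.2 Proof of (i)

Fix $n$, take $h=\rho$, and compare $\xi\equiv-\eta$ with $\xi\equiv\eta$. As $N\to\infty$, the divergence tends to zero. By (13), the first function has $\Lambda=0$ and the second has $\Lambda\ge ch^{p(r-1)-1}\ge c$. The two-point method gives (i), with a constant independent of $n$.

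#### A.7.3 Proof of (ii)

Choose $h\asymp n^{-1/(2\beta+d)}$ with $1/h$ an odd integer. Now $\Lambda$ is bounded, so $\Lambda\mapsto\Lambda/(\Lambda+\Lambda_0)$ is bi-Lipschitz on its range. We treat the three terms of $\zeta$ in turn.

**Case 1: curvature.** Start from the fixed function obtained by setting both scales equal to one and $\xi=\eta$. It has a regular maximum $t_*$ in $\{x_1<1\}$. Add $h^\beta\tilde\psi((x-t_*)/h)$, where $\tilde\psi$ is smooth, compactly supported, and equal to $-x_1^2$ near zero.

For large $n$, the sum is strictly concave near $t_*$ and stationary at $t_*$, so the set of stationary points is unchanged. The weight of $t_*$ changes by order $h^{r-1}$, and the divergence is bounded. Hence $\mathcal R_n\ge ch^{r-1}$.

**Case 2: one shoulder.** If $r\ge2$, take $\rho=1$ and compare $\xi=-\eta$ with $\xi=\eta$. The divergence is bounded, and (13) gives $\mathcal R_n\ge ch^{pr/2}$. If $r<2$, then $pr/2>p(r-1)-1$ and this case is not needed.

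**Case 3: many shoulders.** Take $\rho=h$ and $D=\lceil\log n\rceil$. Let $E_D$ be the error of best uniform approximation of $z_+^{p/2}$ on $[-\eta,\eta]$ by polynomials of degree $D$.

We first show that $E_D\ge cD^{-C}$. Let $q=\lfloor p/2\rfloor+1$. The $q$th finite difference of $z_+^{p/2}$ at the nodes $-(q-1)\tau,\dots,0,\tau$ equals $\tau^{p/2}$. The best approximant is uniformly bounded, so its $q$th derivative is at most $CD^{2q}$ by Markov's polynomial inequality. Thus, for $0<\tau\le\eta/q$,
$$\tau^{p/2}\le2^qE_D+C(D^2\tau)^q.$$
Taking $\tau$ to be a small multiple of $D^{-2q/(q-p/2)}$ proves the claim.

By the duality between polynomial approximation and moment matching (Lepski et al., 1999), there are two probability measures on $[-\eta,\eta]$ whose first $D$ moments agree and whose means of $z_+^{p/2}$ differ by $2E_D$. Under both, replace $z$ by $(1-\epsilon)z+\epsilon z'$, where $z'$ is independent and uniform on $[-\eta,\eta]$. For small $\epsilon$ this removes any atom at zero, keeps the moments equal, and leaves a gap of at least $E_D$. Drawing the $\xi_j$ independently from either measure gives two priors on $\mathcal F^*(L,b)$.

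The bumps have disjoint supports. Given $X$, the experiment therefore reduces by sufficiency to independent variables $N(\vartheta_j\xi_j,1)$, where
$$\vartheta_j^2=\sigma^{-2}h^{2\beta}\sum_i\psi((X_i-jhe_1)/h)^2 .$$
By Chernoff's bound, $\max_j\vartheta_j\le C$ with probability tending to one.

Expand the likelihood ratio $e^{ay-a^2/2}=\sum_ia^i\mathrm{He}_i(y)/i!$ in Hermite polynomials. The terms with $i\le D$ cancel between the two priors. By orthogonality and the Cauchy–Schwarz inequality, the two mixture laws of one coordinate are within total variation
$$\Big(\sum_{i>D}C^{i}/i!\Big)^{1/2}\le C^D/\sqrt{D!}\,.$$
Since $h^{-1}C^D/\sqrt{D!}\to0$, the total variation distance between the two marginal laws of the data tends to zero.

On the other hand, (13) gives
$$h^{1-p(r-1)}\Lambda(\xi)=c_{d,p}\,h\sum_j\pi(jhe_1)(\xi_j)_+^{p/2}+O(h).$$
Under either prior, this is within $O_P(h^{1/2})$ of a deterministic center. The two centers differ by at least $cE_D$, and $h^{1/2}=o(E_D)$.

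Suppose that, along a subsequence, an estimator of $\Lambda/(\Lambda+\Lambda_0)$ had maximal risk $o(h^{p(r-1)-1}E_D)$. It would distinguish the two priors with error probabilities tending to zero, which contradicts the total variation bound. Hence
$$\mathcal R_n\ge ch^{p(r-1)-1}(\log n)^{-C}.$$
The largest of the three lower bounds gives (ii). ∎
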